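# Limits of incremental tree building: the optimal sequence length exponent for irrevocable taxon insertion below the Kesten–Stigum threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Several absolute fast converging methods, including the INC method of Zhang, Rao and Warnow, add taxa to a tree one at a time and never move them. Consider the Cavender–Farris–Neyman model with $n$ leaves and edge weights in a fixed interval $[f,g]$, and let $\gamma=4g/\ln 2$, so that $\gamma=1$ is the Kesten–Stigum threshold. Up to logarithmic factors, the guarantee for INC uses $n^{16\gamma}$ sites, and the best earlier guarantee for a method of this type uses $n^{2\gamma}$.

**Results:** We study methods that select each taxon by a priority computed from its own sequence and those already seen, and then insert it irrevocably. We prove that every such method needs $n^{\max(\gamma,\,2\gamma-1)-o(1)}$ sites in the worst case. This holds even with unlimited computation, a look-ahead of $n^{o(1)}$ taxa and $n^{o(1)}$ bits of advice. We also give a polynomial time insertion method that uses $n^{\max(\gamma,\,3\gamma-2)+o(1)}$ sites. Hence the optimal exponent is exactly $\gamma$ when $\gamma\le1$. Under a molecular clock, the lower bound is attained for every $\gamma$. Finally, an example shows that the exponent $16\gamma$ is tight for unconstrained INC, for one permitted choice of starting taxon and tie-breaking.

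**Keywords:** Phylogeny estimation, Sample complexity, Absolute fast converging methods, Stepwise addition, Priority algorithms

## Introduction

A simple way to estimate a phylogeny is to start from three taxa and attach the others one by one. Zhang, Rao and Warnow [1] built their INC method on this plan. They proved that it is absolute fast converging (AFC): for fixed bounds $f\le g$ on the edge weights, polynomially many sites suffice to recover the tree with high probability.

The degree of the polynomial depends on $\gamma=4g/\ln2$. Under the Cavender–Farris–Neyman (CFN) model, the analysis of INC gives degree $16\gamma$. The short quartet methods [2] achieve $2\gamma$. So does Fast-HGT of Csűrös and Kao [3], which to our knowledge has the best published degree among insertion methods.

Methods that merge many subtrees and estimate ancestral sequences can do far better. For $\gamma<1$, they recover balanced trees [4], and arbitrary trees with discretized weights [5], from $O(\log n)$ sites. The known polynomial lower bound [4] applies only when $\gamma>1$. It is therefore natural to ask whether a better insertion order and a better placement rule would bring incremental methods down to polylogarithmic length.

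We show that they would not, however small $g$ is. We formalize insertion methods as priority algorithms [6] and prove that their exponent is at least
$$\rho=\max(\gamma,\,2\gamma-1).$$
The reason is that the first taxon of each deep clade must be placed without help from its relatives. The difficulty in the proof is that the method chooses this taxon adaptively, so the choice itself carries information about the unseen taxa.

We then give an insertion method, FILL, with exponent at most $\max(\gamma,3\gamma-2)$. It improves on Fast-HGT for $\gamma<2$ and is optimal for $\gamma\le1$. In the latter range, the exponent of INC can thus be divided by 16 within this class of methods, and by no more. For $\gamma>1$ we determine the optimal exponent under a molecular clock, but a gap remains for general trees.

## Background material

### Sequence length exponents under the CFN model

A model tree in $CFN_{f,g}$ is a rooted binary tree $T$ with $n\ge4$ leaves and weights $0<f\le w(e)\le g$. At each of $k$ independent sites, the root gets a uniform state in $\{\pm1\}$, and the state changes on edge $e$ with probability $(1-e^{-2w(e)})/2$. We write $\sigma_v$ for the sequence at $v$, or for its state when a single site is under discussion.

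The correlation $\theta(u,v)$ between two vertices is the product of $e^{-2w(e)}$ over the path joining them. We put $\theta=e^{-2g}$, so $\theta^{-2}=2^\gamma$.

**Definition 1** The *exponent* of a method is the infimum of the numbers $a$ such that, given any $k\ge n^a$ sites, the method recovers the unrooted topology with probability $1-o(1)$, uniformly over $CFN_{f,g}$.

The following is the mutual information bound of Evans, Kenyon, Peres and Schulman, combined with Pinsker's inequality.

**Theorem 1** (From [7]) *At a single site, every vertex $v$ and set $Y$ of leaves satisfy $E\big[E[\sigma_v\mid\sigma_Y]^2\big]\le2\sum_{a\in Y}\theta(v,a)^2$.*

### Insertion methods

**Definition 2** An *item* is a taxon label together with a sequence. An *insertion method* works in rounds:

- It chooses a total order on all possible items, as any function of the items received so far.
- It receives the first input item in this order that it has not yet received.
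- It may insert received taxa into its tree $t$, each by subdividing an edge and attaching a leaf. (The first two inserted taxa form an edge.) No other change to $t$ is allowed.

The method has *look-ahead* $s$ if it never holds more than $s$ received but uninserted taxa. It has $b$ *bits of advice* if it is first given a $b$-bit string, which may depend arbitrarily on the model tree and the data (cf. [8]). It is *plain* if $s=1$ and $b=0$. Randomization is allowed.

Stepwise addition in a fixed or random order is plain, whether it places taxa by distances, parsimony or likelihood. Fast-HGT is an insertion method with its initial triplet as advice.

### The INC method

Let $\hat c(i,j)$ be the empirical correlation of two sequences. Let $d_{ij}=-\frac12\ln\hat c(i,j)$, with $d_{ij}=\infty$ if $\hat c(i,j)\le0$. INC computes a minimum spanning tree of $d$, with largest weight $q_0$. It inserts the taxa in breadth-first or depth-first order from an arbitrary leaf of this spanning tree.

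Each internal node of $t$ stores three taxa, one from each of its subtrees. Each is the endpoint of a spanning tree edge leaving that subtree. When a taxon $x$ arrives, the node forms a quartet from these three taxa and $x$, and the quartet is *valid* if its diameter is at most $8q_0$. A valid quartet is resolved by the Four Point Method and votes for all edges on the side where it puts $x$. Then $x$ is inserted into an edge with the most votes.

By [1], $O(e^{32q_0}\log n)$ sites suffice. Since $q_0\le2g\log_2n+O(1)$, the exponent is at most $16\gamma$.

If the spanning tree is traversed in Prim's order, INC satisfies Definition 2 with $O(\log nk)$ bits of advice, namely $q_0$ and the starting taxon. Breadth-first and depth-first orders depend on distances between unseen taxa, so we treat the published version separately.

## The exponent of INC is tight

**Theorem 2** *Fix $2<\kappa<16$ and let $k=\lfloor n^{\kappa\gamma}\rfloor$. There is a model tree with all weights $g$ on which unconstrained INC fails with probability at least $1/2-o(1)$, when it starts from a suitable leaf of the spanning tree and breaks quartet ties at random.*

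*Proof* Take a complete binary tree of height $h=\lfloor\log_2n\rfloor-1$. Replace one leaf by a caterpillar with $m\ge n/2$ leaves, so that there are $n$ leaves in all. Number the caterpillar leaves $1,\dots,m$ from its tip, and let $v_i$ be the parent of $i$.

By Hoeffding's inequality, with probability $1-o(1)$ all empirical correlations have error $o(n^{-\gamma})$. Since $\theta^{2h}=\Theta(n^{-\gamma})$, this has two consequences.

- The spanning tree follows the caterpillar. Starting at the tip, INC inserts 1 and 2 in some order, and then $3,4,\dots$
- The weight $q_0$ is the least empirical distance across the root between two leaves outside the caterpillar. The validity threshold on correlations is therefore $e^{-16q_0}=\Theta(n^{-8\gamma})=o(k^{-1/2})$.

Consider the insertion of $x=\lfloor m/2\rfloor$, and suppose that no error has yet been made. For $4\le i\le x-2$, node $v_i$ uses the quartet $\{i-1,i,i+1,x\}$. Let $\xi_i=1$ if this quartet is valid and pairs $x$ with $i+1$. Let $\xi_i=-1$ if it is valid and pairs $x$ with $i-1$, and let $\xi_i=0$ otherwise. The vote count of the correct edge minus that of $v_3v_4$ is $\sum_i\xi_i$. Put $\ell=\lceil\ln^2n\rceil$ and $\Xi=\sum_{i=4}^{x-\ell}\xi_i$. If $\Xi<-\ell$, then INC errs at this step or has already erred.

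The leaves $3,\dots,x-\ell+1$ and their parents are separated from $x$, and from the leaves that determine $q_0$, by a path of $\ell-1$ edges. At a cost of $k\theta^{\ell-1}=o(1)$ in total variation, we may take the two sides to be independent. Now condition on $\sigma_x$ and $q_0$. Reversing this stretch of the caterpillar preserves its distribution and negates $\Xi$. It thus suffices to show that $P(|\Xi|\le\ell)=o(1)$.

Choose $N=\Theta(n/\ell)$ leaves in the interior of the stretch, spaced $\ell$ apart. Condition on all other sequences and on the tie-breaking. Then $\Xi$ is a constant plus a sum of independent variables $Y_i=\xi_{i-1}+\xi_i+\xi_{i+1}$, one for each chosen leaf $i$.

By the central limit theorem, the six values $\sqrt k\,\hat c(x,y)$ for $y\in\{i-2,\dots,i+2,v_i\}$ converge to a nondegenerate Gaussian vector. So with probability bounded below, the values at $i-2,i-1,i+1,i+2$ are within 10% of $1,2,8,16$, the value at $v_i$ lies in $[-1,1]$, and the distances among these five sequences are accurate to $o(1)$. In that case, each of the following has conditional probability bounded below:

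- The value at $i$ is negative. All three quartets are then invalid, so $Y_i=0$.
- The value at $i$ is within 10% of 4, and the distances from $i$ to the four nearby leaves are accurate. Then $Y_i=3$.

The conditional variances of the $Y_i$ therefore have means bounded below. These variances are bounded, and they are independent up to total variation $o(1)$ because of the spacing. Their sum is thus $\Omega(N)$ with probability $1-o(1)$. The Berry–Esseen theorem gives $P(|\Xi|\le\ell)=O(\ell/\sqrt N)+o(1)=o(1)$. $\square$

## A lower bound for all insertion methods

In this section all weights equal $g$, norms are Euclidean, and $C$ denotes constants depending only on $g$.

### How much the selection of a taxon reveals

Let $B$ be a rooted binary tree with at most $n$ leaves, all at depth at least $h\ge1$. Put $\lambda=\theta^h$. For $\nu\in[-\theta,\theta]^k$, let $P_\nu$ be the distribution of the sequences in $B$ when the root states are independent with means $\nu_1,\dots,\nu_k$.

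**Definition 3** An event on the leaf sequences of $B$ is *$s$-elementary* if there is a set $U$ of at most $s$ leaves with the following property. For each value $z$ of $\sigma_U$, the section of the event at $z$ is either empty or of the form $\{\sigma_a\in F_a(z)\text{ for all }a\notin U\}$.

Such an event can involve every leaf. We show that it is nevertheless barely more sensitive to the root than a single leaf is.

**Theorem 3** *There is $c_0=c_0(g)>0$ such that the following holds. If $s\ge1$, $L\ge s+\ln n$ and $\lambda\|\nu\|\le c_0L^{-3}$, then every $s$-elementary event $\mathcal E$ satisfies*
$$P_\nu(\mathcal E)\le e^{1/L}P_0(\mathcal E)+e^{-L}.$$
*The same holds with $P_\nu$ and $P_0$ exchanged.*

*Proof* **Propagation to the root.** Suppose that, at one site, each leaf $a$ contributes a likelihood factor proportional to $e^{m_ay}$, where $y$ is the state of its parent. The likelihood of root state $y$ is then proportional to $e^{Hy}$. We compute $H$ upward, by adding the contributions at each vertex and applying $m\mapsto\operatorname{artanh}(\theta\tanh m)$ along each internal edge. This map fixes 0 and is $\theta$-Lipschitz. Hence $H$ is $(\lambda/\theta)$-Lipschitz in each $m_a$.

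**One leaf.** Let $F_a$ be a nonempty set of sequences. Let $p_a(y)>0$ be the probability that $\sigma_a\in F_a$ when the parent has sequence $y$. Let $m_{a,i}(y)$ be half the logarithm of the ratio between the values of $p_a$ at $y_i=1$ and at $y_i=-1$, with the other coordinates fixed. We claim that the vector $m_a=(m_{a,i})_i$ satisfies
$$\|m_a(y)\|\le C\sqrt{\ln n}\,\Big(\ln\frac1{p_a(y)}+\frac1n\Big).\tag{1}$$

Write $p=p_a(y)$ and $\sigma_{a,i}=y_i\omega_i$, where the $\omega_i$ are independent signs of mean $\theta$. Let $D_i=E[\omega_i-\theta\mid\sigma_a\in F_a]$. Flipping $y_i$ multiplies the probability of each outcome by
$$\frac{1-\theta\omega_i}{1+\theta\omega_i}=1-\frac{2\theta}{1-\theta^2}(\omega_i-\theta).$$
This factor is bounded away from zero and infinity, so $|m_{a,i}|\le C|D_i|$.

For any vector $v$, Jensen's inequality and Hoeffding's lemma give $e^{v\cdot D}\le e^{\|v\|^2/2}/p$. Taking $v=D$ yields $\|D\|\le\sqrt{2\ln(1/p)}$, which proves (1) when $p\le1/2$. When $p>1/2$, we apply the same bound to the complement of $F_a$. As $\omega_i-\theta$ has mean zero, this gives
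$$\|D\|\le2(1-p)\sqrt{2\ln\tfrac1{1-p}}\le C\sqrt{\ln n}\,\max(1-p,1/n).$$
Since $1-p\le\ln(1/p)$, (1) follows.

**The leaves outside $U$.** Fix $z$ with nonempty section $F$, and let $G(\nu)=-\ln P_\nu(F\mid z)$. Let $X$ consist of the sequences at all internal vertices, and let $X_{-i}$ omit site $i$.

Let $H_i$ be the value of $H$ at site $i$ for the evidence $(F,z)$, given $X_{-i}$. Let $H_i^0$ be its value for the evidence $z$ alone, which depends only on site $i$ of $z$. The Lipschitz bound gives
$$|H_i-H_i^0|\le C\lambda\sum_{a\notin U}|m_{a,i}|,\qquad |H_i^0|\le Cs\lambda.$$

As a function of $\nu_i$, the probability $P_\nu(F,z\mid X_{-i})$ is proportional to $1+\nu_i\tanh H_i$. Likewise, $P_\nu(z)$ is proportional to $1+\nu_i\tanh H_i^0$. Therefore
$$-\frac{\partial G}{\partial\nu_i}=E_\nu\big[\Psi_i(H_i)-\Psi_i(H_i^0)\mid F,z\big],\qquad\Psi_i(H)=\frac{\tanh H}{1+\nu_i\tanh H}.$$
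The function $\Psi_i$ is $(1-\theta)^{-2}$-Lipschitz. The leaves are independent given $X$, so $\prod_{a\notin U}p_a=P(F\mid X)$. By the triangle inequality and (1),
$$\|\nabla G\|\le C\lambda\sqrt{\ln n}\;E_\nu\Big[\ln\frac1{P(F\mid X)}+1\;\Big|\;F,z\Big]\le C\lambda\sqrt{\ln n}\,(G+1).$$
The last step uses Jensen's inequality and the identity $E_\nu[1/P(F\mid X)\mid F,z]=1/P_\nu(F\mid z)$.

Integrating along the segment from $0$ to $\nu$ shows that $\ln(G+1)$ changes by at most $Cc_0L^{-5/2}$. For small $c_0$, it follows that $|G(\nu)-G(0)|\le1/(2L)$ whenever either value is at most $2L$.

**The leaves in $U$.** We have
$$\ln\frac{P_\nu(z)}{P_0(z)}=\sum_i\ln(1+\nu_i\tanh H_i^0).$$
Under either distribution, the terms are independent and bounded in absolute value by $Cs\lambda|\nu_i|$. Their means are $O(s^2\lambda^2\nu_i^2)$, because $H_i^0$ is symmetric under $P_0$. Also $s\lambda\|\nu\|\le c_0L^{-2}$. For small $c_0$, Hoeffding's inequality shows that the sum exceeds $1/(2L)$ in absolute value with probability at most $e^{-2L}$.

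To bound $P_\nu(\mathcal E)$, discard these values of $z$ and those with $G(\nu)>2L$. They contribute at most $2e^{-2L}\le e^{-L}$. Every other $z$ satisfies $P_\nu(F,z)\le e^{1/L}P_0(F,z)$. The reverse inequality is proved in the same way. $\square$

### The lower bound

**Theorem 4** *For every $g>0$ there is $C_1$ with the following property. Suppose that an insertion method has look-ahead $s$ and $b$ bits of advice, and that*
$$1\le k\le\frac{n^{\rho}}{(s+b+\ln n)^{C_1}}.$$
*Then the method succeeds with probability at most $1/n$ on some model tree with all weights $g$. If $n$ is a power of two, this tree can be taken to be a complete binary tree.*

*Proof* **The trees.** Let $A=s+b+\ln n\ge2$. Let $M$ be the least power of two with $M\ge1000A$. Put
$$L=M^2,\qquad h=\lfloor\log_2(n/M)\rfloor,\qquad\lambda=\theta^h,\qquad I=\min(1,2n\lambda^2).$$
Then $\lambda^2\le(2M/n)^\gamma$, so $\lambda^2I\le2(2M)^{2\gamma}n^{-\rho}$. Also $M\le A^{12}$ and $n\ge A^{C_1/\rho}$. For large $C_1$, we therefore have $h\ge1$ and
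$$\lambda^2(2kI+L)\le c_0^2L^{-6}.\tag{2}$$

Divide the taxa into $M$ nearly equal *parts*. On each part, fix a rooted binary tree with all leaves at depth at least $h$. Take a complete binary tree with $M$ leaves, which we call *positions*. For a bijection $\pi$ from parts to positions, form $T_\pi$ by identifying the root of each part with its position. We choose $\pi$ uniformly, and first consider a deterministic method without advice.

Say that a part is *entered* when its first taxon is inserted, and let $j_1,j_2,\dots$ be the parts in order of entry. The *record* at stage $r+1$ consists of $j_1,\dots,j_{r+1}$ and the topology that $t$ induces on their first taxa, with each leaf named by its part.

**A record barely depends on the positions of new parts.** Fix a possible record $R$ at stage $r+1$. Suppose that $\pi$ and $\pi'$ agree on $j_1,\dots,j_r$. We claim that
$$P_\pi(R)\le2P_{\pi'}(R)+\zeta,\qquad\text{where }\zeta=8M(n+1)^se^{-L}.\tag{3}$$

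Just before $j_{r+1}$ is entered, the received taxa outside $j_1,\dots,j_r$ are all uninserted. They form a set $U$ of size at most $s$. Let $\mathcal E$ be the event that the record is $R$ and that this set is a specified $U$.

Take a part $B$ other than $j_1,\dots,j_r$, and fix all leaf sequences outside $B\setminus U$. All inputs in $\mathcal E$ then produce the same run up to the entry of $j_{r+1}$, since only fixed items are received. An input produces that run exactly when, for each $a\in B\setminus U$, the item of $a$ comes after the received item in every round. This is a separate condition on each $\sigma_a$. So $\mathcal E$ is $s$-elementary for $B$, given the leaf sequences outside $B$.

Now detach the parts other than $j_1,\dots,j_r$ one at a time, giving each an independent uniform root sequence. Detaching $B$ does not change the distribution outside $B$. Given the leaf sequences outside $B$, it changes the distribution on $B$ from some $P_\nu$ to $P_0$.

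The coordinates $\nu_i$ are independent and bounded by $\theta$, and $E\nu_i^2\le I$ by Theorem 1. Hence $Ee^{\|\nu\|^2}\le e^{2kI}$, and $\|\nu\|^2\le2kI+L$ except with probability $e^{-L}$. By (2) and Theorem 3, each detachment changes the probability of $\mathcal E$, in either direction, by at most a factor $e^{1/L}$ and an additive term $2e^{-L}$.

After all the detachments, $\pi$ and $\pi'$ give the same distribution. Chaining at most $2M$ comparisons yields $P_\pi(\mathcal E)\le2P_{\pi'}(\mathcal E)+8Me^{-L}$. Summing over the at most $(n+1)^s$ choices of $U$ proves (3).

**Each new position is nearly uniform.** The *history* at stage $r+1$ is the record together with the true positions of $j_1,\dots,j_r$. Each history determines the earlier ones. In the first $M/2$ stages there are at most $M^{2M}$ possible histories. Call a history *rare* if its probability is below $2M\zeta$. A rare history occurs with probability at most $2M^{2M+1}\zeta\le e^{-M}$.

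Fix a history in these stages that is not rare. For each unused position $p$, let $\chi_p$ be the conditional probability that $\pi(j_{r+1})=p$. Pair each $\pi$ with the bijection obtained by exchanging two unused positions $p$ and $p'$. Then (3) gives $\chi_p\le2\chi_{p'}+1/(2M)$. There are between $M/2$ and $M$ unused positions, so
$$\frac1{4M}\le\chi_p\le\frac5M.$$

**The method must guess.** Group the positions into 16 blocks, according to their ancestors at depth four. Given a history that is not rare, each unvisited block is visited next with probability at least $1/64$. So, apart from rare histories, the probability that some block is missed in the first $M/4$ stages is at most $16e^{-M/256}$.

Once every block has been visited, positions in different blocks attach to different edges of the true induced tree. The topology in the next record can then be correct only for positions in one block. Its conditional probability of being correct is at most $5/16$. Applying this to the next $M/4$ stages bounds the success probability by
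$$e^{-M}+16e^{-M/256}+2^{-M/4}\le18e^{-M/256}.$$

Averaging extends this bound to randomized methods. A union bound over advice strings multiplies it by $2^b$, and the result is at most $1/n$ by the choice of $M$. Some $\pi$ has success probability no greater than the average. $\square$

## The FILL method

### High-level description of FILL

We now suppress the root of $T$, so that one edge may have weight up to $2g$. A *clade* $K$ is the leaf set of a component obtained by deleting an edge. Its root $r_K$ is the endpoint of that edge in the component. We identify a taxon with the clade that contains only it.

FILL uses estimated correlations $\hat c(K,K')$ between disjoint clades, and a tolerance $\eta$. We construct both below. The main routine is as follows.

- Take any taxon $y$, and then the taxon $z\ne y$ maximizing $\hat c(y,z)$. Let $t$ be the edge $yz$, and let $W=\{z\}$.
- While taxa remain, request the uninserted $x$ maximizing $\hat c(W,x)$. Insert it into the edge of $t$ leaving $W$, and replace $W$ by Complete$(W,\{x\},\{y\})$.

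The procedure Complete$(W,W',V)$ fills in the two sides of a node that contain $W$ and $W'$, using $V$ as an outgroup. Both sides are initially *open*. While some side is open, it does the following.

- Name the sides so that the side of $W$ is open and, if both are open, $\hat c(W,V)\le\hat c(W',V)$.
- Request the taxon maximizing $\hat c(W,x)$ among the uninserted $x$ that satisfy
$$(\hat c(W,x)-\eta)_+\,(\hat c(W',V)-\eta)_+>(\hat c(W',x)+\eta)\,(\hat c(W,V)+\eta).\tag{4}$$
- If there is none, close the side of $W$. Otherwise insert $x$ into the edge leaving $W$, and replace $W$ by Complete$(W,\{x\},W')$.

The procedure then returns $W\cup W'$.

Test (4) is a one-sided four point test. It never needs the correlation between $x$ and $V$, which may be too small to measure.

### How the correlations are estimated

Let $J=\lceil\log_2n\rceil$, and let $\epsilon\in(0,1)$ be the permitted failure probability. Divide the sites into $J+1$ equal blocks. We estimate an expectation on a block by the median of the averages over $\Theta(\ln(n/\epsilon))$ equal groups of sites. Set
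$$\eta=\sqrt{C_0J\ln(n/\epsilon)/k},$$
where $C_0$ is a large absolute constant.

For each clade $K$ we define linear forms $Z_K^0,\dots,Z_K^J$ in the states of its leaves. If $K=\{a\}$, they all equal $\sigma_a$. If $K$ has child clades $K_1$ and $K_2$, put $Z_K^0=0$ and
$$Z_K^j=\frac{Z_{K_1}^{j-1}+Z_{K_2}^{j-1}}{\sqrt{2+2\hat e}}.$$
Here $\hat e$ is the positive part of the estimate of $E[Z_{K_1}^{j-1}Z_{K_2}^{j-1}]$ on block $j$. Finally, $\hat c(K,K')$ is the estimate of $E[Z_K^JZ_{K'}^J]$ on the last block. FILL applies these formulas to subtrees of $t$ and to single taxa. It does not need to know $f$ or $g$.

Each request ranks a candidate using only its own sequence and the inserted sequences. A failed request supplies no item. We can therefore list the items accepted by one request, then those accepted by the request that would follow its failure, and so on. This gives a single total order for each round, so FILL is a plain insertion method.

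### Theoretical properties of FILL under the CFN model

Put
$$\Lambda=\max(1,2^{\gamma-1}),\qquad\alpha=\frac{\theta}{4\sqrt{(J+1)\Lambda^J}},\qquad\beta=\theta^{J+3},\qquad\Delta=\theta^2\alpha^2\beta.$$

**Definition 4** The estimates are *accurate* if there are numbers $\mu_K\in[\alpha,2]$, equal to 1 for single taxa, such that all disjoint clades $K,K'$ of $T$ satisfy
$$|\hat c(K,K')-c(K,K')|\le\eta,\qquad\text{where }c(K,K')=\mu_K\mu_{K'}\theta(r_K,r_{K'}).$$

**Theorem 5** *If the estimates are accurate and $\eta\le(1-e^{-4f})\Delta/20$, then FILL returns $T$.*

*Proof* We show that $t$ always agrees with $T$ on the inserted taxa. For each call of Complete, we also maintain the following properties, for a fixed vertex $u$ of $T$.

1. The sets $W,W',V$ are fully inserted clades of $T$ in the three different components of $T-u$. The sets $W$ and $W'$ contain all the inserted taxa of their components.
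2. We have $\theta(r_W,r_{W'})\ge\beta/2$ and $\max\{\theta(r_W,r_V),\theta(r_{W'},r_V)\}\ge\beta/2$. In particular, $\theta(u,r_V)\ge\beta/2$.
3. If a side is closed, the root of its clade is adjacent to $u$.

By property 3, the call returns the whole clade with root $u$. For an uninserted taxon $x$, write
$$c_1=c(W,x),\quad c_2=c(W',V),\quad c_3=c(W',x),\quad c_4=c(W,V).$$

**A taxon that passes the test is placed correctly.** Test (4) implies $c_1c_2>c_3c_4$. If $x$ is in the component of $V$, these products are equal. If it is in the component of $W'$, then $c_1c_2\le c_3c_4$. So $x$ is in the component of $W$. Since $W$ is a clade, $x$ branches off the path from $r_W$ to $u$, which is where FILL inserts it.

**A side is never closed too early.** Suppose that $r_W$ is not adjacent to $u$, and let $p$ be its neighbor on the path to $u$. The subtree hanging off this path at $p$ has a leaf $x$ within $\log_2n$ edges of its root. Thus $\theta(r_W,x)\ge\beta$ and $c_1\ge\alpha\beta$. We show that this $x$ passes the test. With $\tau=\theta(p,u)\le e^{-2f}$, we have
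$$c_3c_4=\tau^2c_1c_2,\qquad c_4\ge\tau\Delta/2.$$

If both sides are open, then $c_4\le c_2+2\eta$, while $\max(c_2,c_4)\ge\alpha^2\beta/2$ by property 2. So $c_2\ge\alpha^2\beta/4$ and $c_4\le2c_2$. If the side of $W'$ is closed, then $\theta(r_{W'},u)\ge\theta^2$, which gives $c_2\ge\Delta/2$ and $c_4\le2c_2/(\theta^2\alpha)$. In either case,
$$\frac{c_1+c_2+c_3+c_4}{c_1c_2}=\frac1{c_2}+\frac1{c_1}+\frac{\tau^2}{c_4}+\frac{c_4}{c_1c_2}\le\frac{4+1+2+2}{\Delta}.$$
It follows that $c_1,c_2>2\eta$ and
$$(c_1-2\eta)(c_2-2\eta)-(c_3+2\eta)(c_4+2\eta)\ge c_1c_2\Big(1-\tau^2-\frac{18\eta}\Delta\Big)>0.$$
So $x$ satisfies (4), and property 3 is preserved.

**The recursion preserves the properties.** If any taxon passes the test, then $r_W$ is not adjacent to $u$, so the taxon $x$ above exists and passes. The selected taxon $x'$ has $\hat c(W,x')\ge\hat c(W,x)$. Hence
$$\theta(r_W,x')\ge\beta-2\eta/\alpha\ge\beta/2.$$
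Together with $\theta(r_W,r_{W'})\ge\beta/2$, this gives properties 1–3 for the recursive call at the attachment point of $x'$. That call inserts only taxa of the clade it returns. When it returns, $r_W$ has moved toward $u$, which only increases the correlations in property 2.

In the main routine, some leaf has correlation at least $\beta$ with $y$, so $\theta(y,z)\ge\beta/2$. The inequality $\theta(r_W,y)\ge\beta/2$ persists as $W$ grows. Every uninserted taxon branches off the path from $r_W$ to $y$, so each insertion is correct. As above, the selected taxon has $\theta(r_W,x)\ge\beta/2$. Thus each call made by the main routine starts with properties 1–3. $\square$

**Theorem 6** *If $\eta\le1/J$, the estimates are accurate with probability at least $1-\epsilon$.*

*Proof* Condition on the earlier blocks, so that the forms used on the current block are fixed. Their coefficients are nonnegative, so $E[Z_K^j\mid\sigma_{r_K}]=\mu_K^j\sigma_{r_K}$ for some $\mu_K^j\ge0$.

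Forms $Z,Z'$ on disjoint clades $K,K'$ are independent given the two root states. Hence $E[ZZ']=\mu\mu'\theta(r_K,r_{K'})$. By symmetry, their conditional second moments do not depend on the root states, so $E[Z^2Z'^2]=E[Z^2]E[Z'^2]$.

We prove by induction that $E[(Z_K^j)^2]\le1+j\eta\le2$. Given this for $j-1$, each product estimated on block $j$ has variance at most 4. By Chebyshev's inequality, each group average is within $\eta$ of its mean with probability at least $3/4$. By Hoeffding's inequality and a union bound over the $O(n^2)$ estimates, we may assume that every median is within $\eta$, at a total cost of $\epsilon$. Then
$$E[(Z_K^j)^2]\le\frac{2+2(j-1)\eta+2\hat e+2\eta}{2+2\hat e}\le1+j\eta.$$
The same argument covers the last block. Taking $\mu_K=\mu_K^J\le\sqrt2$, it remains to prove that $\mu_K\ge\alpha$.

Let $a_i=\theta(r_K,r_{K_i})\mu_{K_i}^{j-1}$ for $i=1,2$, and let $\bar a$ be their average. Since $\hat e\le a_1a_2+\eta\le\bar a^2+\eta$, we have
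$$\mu_K^j\ge\varphi(\bar a),\qquad\text{where }\varphi(a)=\frac{\sqrt2\,a}{\sqrt{1+\eta+a^2}}.$$
The function $\varphi$ is increasing and concave on $[0,\infty)$.

Walk down from $r_K$, choosing children uniformly at random. If the walk has not reached a leaf after $J$ steps, give it value 0. Otherwise start with 1 at the leaf, and apply $a\mapsto\varphi(e^{-2w(e)}a)$ along the edges back to $r_K$. By repeated use of Jensen's inequality, $\mu_K$ is at least the expected value of the walk.

At most $n/2$ internal vertices lie at depth $J$, so the walk reaches a leaf with probability at least $1/2$. Each step back transforms $y=a^{-2}$ into
$$\tfrac12(1+\eta)e^{4w(e)}y+\tfrac12.$$
The coefficient of $y$ is at most $(1+\eta)\Lambda$, apart from an extra factor $\theta^{-2}$ on at most one edge. The final $y$ is thus at most $e\theta^{-2}(J+1)\Lambda^J\le(2\alpha)^{-2}$. Hence $\mu_K\ge\alpha$. $\square$

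**Theorem 7** *For fixed $f$ and $g$, FILL recovers every tree in $CFN_{f,g}$ with probability at least $1-\epsilon$ from*
$$O\big(n^{\max(\gamma,\,3\gamma-2)}\log^3n\,\log(n/\epsilon)\big)$$
*sites, using $O(n^2k)$ arithmetic operations. For $\gamma\le1$, the optimal exponent of plain insertion methods is exactly $\gamma$. It is unchanged by allowing look-ahead and advice of size $n^{o(1)}$.*

*Proof* We have $\Delta^{-2}=O(n^{\max(\gamma,3\gamma-2)}\log^2n)$ and $\Delta\le1/J$, so Theorems 5 and 6 give the sequence length bound. There are fewer than $n$ calls of Complete, each with two failed requests. Hence there are $O(n)$ requests in all, each costing $O(nk)$ operations. Evaluating the linear forms costs $O(nJk)$. Optimality follows from Theorem 4. $\square$

## Extension to trees with a molecular clock

A model tree has a *molecular clock* if all leaves are at the same weighted distance from the root. Complete binary trees with equal weights have one, so Theorem 4 applies to this class.

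**Theorem 8** *For fixed $f$ and $g$, a plain insertion method that knows $f$ recovers every tree in $CFN_{f,g}$ with a molecular clock from $O(n^\rho\log^2n\log(n/\epsilon))$ sites, with probability at least $1-\epsilon$. The optimal exponent on this class is therefore $\rho$ for every $g$.*

*Proof* With this many sites, we may assume by Theorem 6 that the estimates are accurate, with
$$\eta\le\min\{1/J,\;e^{-2f}(1-e^{-2f})\alpha\beta/4\}.$$

Let $W$ be the set of descendants of a vertex other than the root, and let $S$ be its sibling clade. Some leaf has depth at most $J$, so the weighted height of $T$ is at most $gJ$. By the clock, $c(W,y)$ has a common value $c^*\ge\alpha\beta$ for $y\in S$. For $y\notin W\cup S$, it is at most $e^{-4f}c^*$.

Consequently, if $y$ maximizes $\hat c(W,y)$ over a set that contains $S$ and is disjoint from $W$, then $y\in S$. Moreover, a taxon $y'\notin W$ lies in $S$ exactly when
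$$\hat c(W,y')\ge e^{-2f}\hat c(W,y).\tag{5}$$

We keep $t$ rooted and define Grow$(R,x)$. Here $R$ is a clade for which we have a membership test on uninserted items, and $x$ is its only inserted taxon. Start with $W=\{x\}$, and repeat the following until the request fails.

- Request the uninserted $y\in R$ maximizing $\hat c(W,y)$, and insert it as the sibling of $W$.
- Use (5) as a membership test for $S$, call Grow$(S,y)$, and replace $W$ by $W\cup S$.

While $W\ne R$, the sibling clade $S$ lies in $R$ and is uninserted, so the step is correct. By induction, Grow builds the true tree on $R$. We apply it to the whole taxon set, starting from any taxon. As for FILL, the requests define a plain insertion method. $\square$

## Discussion

Under the CFN model, irrevocable insertion has a polynomial cost in sequence length at every mutation rate. For $\gamma<1$, complete binary trees with equal weights can be recovered from $O(\log n)$ sites [4], yet insertion methods need $n^{\gamma-o(1)}$. By Theorem 4, an insertion method that works with polylogarithmic length must have look-ahead or advice of size $n^{\Omega(1)}$.

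Several of the ideas come from earlier work. Martyn and Steel [9] proved a lower bound for attaching one fixed taxon by a long branch. Theorem 4 differs in that all edges are bounded and the method chooses which taxon to attach. The use of information decay to bound sequence length is due to Mossel [4]. Theorem 3 is related in spirit to distributed data processing inequalities [10], which also exploit product events. Inequality (1) adapts the level-1 inequality for Boolean functions [11]. The linear forms in FILL are a variant of the recursive estimators of Mossel, Roch and Sly [12], who also use fresh sites at each level. Roch [13] used correlations averaged over clades to reduce sequence length under a molecular clock.

Two questions remain. First, for $\gamma>1$ without a clock, we know only that the optimal exponent lies between $2\gamma-1$ and $\min(3\gamma-2,2\gamma)$, where the bound $2\gamma$ comes from Fast-HGT with its initial triplet as advice. Second, the constraint trees of [1] are computed from many uninserted taxa at once. Theorem 4 covers them only to the extent that they can be counted as advice, so it does not rule out a better exponent for a constrained insertion method.

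## References

1. Zhang Q, Rao S, Warnow T. Constrained incremental tree building: new absolute fast converging phylogeny estimation methods with improved scalability and accuracy. *Algorithms Mol Biol.* 2019;14:2.
2. Erdős PL, Steel MA, Székely LA, Warnow T. A few logs suffice to build (almost) all trees (I). *Random Struct Algorithms.* 1999;14:153–84.
3. Csűrös M, Kao M-Y. Provably fast and accurate recovery of evolutionary trees through harmonic greedy triplets. *SIAM J Comput.* 2001;31:306–22.
4. Mossel E. Phase transitions in phylogeny. *Trans Am Math Soc.* 2004;356:2379–404.
5. Daskalakis C, Mossel E, Roch S. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. *Probab Theory Relat Fields.* 2011;149:149–89.
6. Borodin A, Nielsen MN, Rackoff C. (Incremental) priority algorithms. *Algorithmica.* 2003;37:295–326.
7. Evans W, Kenyon C, Peres Y, Schulman LJ. Broadcasting on trees and the Ising model. *Ann Appl Probab.* 2000;10:410–33.
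8. Borodin A, Boyar J, Larsen KS, Pankratov D. Advice complexity of priority algorithms. *Theory Comput Syst.* 2020;64:593–625.
9. Martyn I, Steel M. The impact and interplay of long and short branches on phylogenetic information content. 2012. arXiv:1206.3031.
10. Braverman M, Garg A, Ma T, Nguyen HL, Woodruff DP. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In: Proceedings of STOC; 2016. arXiv:1506.07216.
11. O'Donnell R. *Analysis of Boolean functions.* Cambridge: Cambridge University Press; 2014.
12. Mossel E, Roch S, Sly A. Robust estimation of latent tree graphical models: inferring hidden states with inexact parameters. 2011. arXiv:1109.4668.
13. Roch S. Toward extracting all phylogenetic information from matrices of evolutionary distances. *Science.* 2010;327:1376–9.
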